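\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=2.4em,itemsep=2pt}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Bending Brown's radial tests]{Bending Brown's radial tests:\\ fractal walls, pinholes, and a cubic threshold}
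\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brown (1971) tests the admissibility of a generalized Bayes estimator of a
normal mean in $\R^m$ by integrating the marginal $f^*$ of the prior over
spheres, or its reciprocal along rays. Roshka has shown that the ray test can
miss an inadmissible estimator even when $f^*\dd x$ is doubling and supports a
Poincar\'e inequality. We ask what is gained, for $m\ge2$, if the rays and
spheres may be bent, and find three sharp exponents. (A)~For a
doubling--Poincar\'e marginal with volume growth $r^\beta$, $\beta\ge3$, Brown's
integral converges along some path to infinity. For each $2<\beta<3$ there is
such a marginal, with an inadmissible estimator, for which it diverges along
\emph{every} path to infinity. (B)~For each $\beta>2$ and $\varepsilon>0$ there
is such a marginal on which the ray test is silent in all bi-Lipschitz
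coordinates, and no unit flow of finite energy is $O(\abs x^{-\varepsilon})$.
(C)~For each $\varepsilon>0$ there is an admissible estimator with a doubling
marginal on which the flux test is silent along every exhaustion whose surfaces
have area uniformly $O(r^{m-\varepsilon})$ in the ball of radius $r$. The
statements on flows and on surfaces both become false at $\varepsilon=0$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Observe $X\sim N_m(\theta,I_m)$ and estimate $\theta$ with quadratic loss. A
prior $F$ with finite marginal $f^*=\varphi*F$, $\varphi$ the standard normal
density, gives the estimator
\[
\delta_F(x)=x+\nabla\log f^*(x).
\]
When the drift $\nabla\log f^*$ is bounded, Brown's theorem \cite{brown} says
that $\delta_F$ is admissible exactly when the weighted space $(\R^m,f^*\dd x)$
is parabolic. His sphere test proves admissibility from the means of $f^*$ over
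spheres. His ray test proves inadmissibility from the convergence of
\begin{equation}\label{eq:ray}
\int_1^\infty\frac{\dd r}{r^{m-1}f^*(re)}
\end{equation}
for a set of directions $e$ of positive measure.

Roshka \cite{roshka} examined these tests for marginals that are doubling and
support a Poincar\'e inequality, \emph{D+P} for short. In that class the sphere
test is complete and the ray test is not. His Theorem~4.1 gives a D+P marginal on
$\R^3$, with volume growth $V(r)=\int_{\abs x<r}f^*\dd x\asymp r^3$, for which
$\delta_F$ is inadmissible and \eqref{eq:ray} diverges in every direction. That
marginal is small on thin tubes around scattered circles, so a curve that is
allowed to bend can go round the tubes. When he gathers the circles on closed
Lipschitz surfaces instead, the Poincar\'e inequality fails and the estimator
becomes admissible. The proof of this \cite[Prop.~5.2]{roshka} bends the spheres
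of the sphere test onto those surfaces.

Both examples suggest that Brown's tests fail only because rays and spheres are
too rigid, and that a moderate deformation would repair them. We determine how
far this is true. Call a path to infinity \emph{cheap} if the integral
\eqref{eq:ray}, taken along the path with respect to arc length, converges. The
following results hold in every dimension $m\ge2$.

\begin{itemize}[leftmargin=2.4em,itemsep=3pt]
\item[(A)] \emph{Cheap paths are guaranteed exactly from cubic growth on}
(Theorems~\ref{thm:cheap} and~\ref{thm:nopath}). A D+P marginal with
$\liminf\log V(r)/\log r\ge3$ has a cheap path. Every slower volume growth that
is compatible with doubling is realized by a D+P marginal with no cheap path. For
$V(r)\asymp r^\beta$, $2<\beta<3$, the estimator of this example is inadmissible.
Thus ``every ray'' in Roshka's theorem cannot be improved to ``every path'' at his
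growth $r^3$, and it can at growth $r^{3-\varepsilon}$. Under the
$(1,p)$-Poincar\'e inequality, $1<p\le2$, the threshold is $p+1$.
\item[(B)] \emph{No volume growth repairs the ray test}
(Theorem~\ref{thm:pinholes}). For each $\beta>2$ and $0<\varepsilon<1$ there is
a D+P marginal with $V(r)\asymp r^\beta$, hence an inadmissible estimator, on
which the ray test is silent after every bi-Lipschitz change of coordinates.
Cheap paths must eventually cross the sphere of radius $r=16^k$ through a fixed
set of $O(r^\varepsilon)$ unit balls. Every unit flow of finite energy reaches
size $\gtrsim r^{-\varepsilon}$ next to that sphere, whereas the flow of the ray
test has size $r^{1-m}$.
\item[(C)] \emph{Spheres may have to become almost space-filling}
(Theorem~\ref{thm:surfaces}). For each $\varepsilon>0$ there is an admissible
$\delta_F$ with a doubling marginal on which the flux test, the sphere test along
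a general exhaustion, is silent whenever the surfaces of the exhaustion have area
uniformly $O(r^{m-\varepsilon})$ in the ball of radius $r$. Roshka
\cite[\S7]{roshka} asks whether exhaustions like the one in his Proposition~5.2
are available wherever Brown's tests are silent. His surfaces have area
$O(r^{m-1})$, and for exhaustions with that property the answer is no.
\end{itemize}

The exponents in (B) and (C) are optimal. For every marginal with bounded drift,
inadmissibility is certified by a bounded flow and admissibility by surfaces of
area $O(r^m)$ (Proposition~\ref{prop:endpoint}). All three examples come from one
construction, which places a closed wall at each scale. In (A) the marginal is
uniformly small on snowflake surfaces that separate the origin from infinity, and
the Poincar\'e inequality still holds. So the informal conclusion of
\cite[\S3]{roshka}, that a D+P example needs valleys of co-dimension at least two,
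does not extend to fractal valleys.

Two earlier results show where such examples cannot be found. On the line, D+P
weights are Muckenhoupt $A_2$ weights \cite{bbk}. For non-parabolic $A_2$ weights
on $\R^m$, almost every ray is cheap \cite[proof of Lemma~3.1]{ekn}. The local
ingredients of our construction also have precedents. David, Feneuil and
Mayboroda \cite{dfm} couple a weight on a domain to a doubling measure on its
boundary and obtain traces by chaining in cones. Our Lemma~\ref{lem:leak} is a
two-sided, regularized form of that argument. For the Koch snowflake the
corresponding range of trace exponents is in \cite[Ex.~8.7]{bk}. Powers of the
distance to a snowflake go back to Semmes \cite{semmes}, are linked to the
Poincar\'e inequality by \cite{bjorn}, and have recently been used in the
Heisenberg group \cite{huangbian}. Singular doubling measures of the kind used in
(B) go back to Beurling and Ahlfors \cite{ba} and underlie the singular elliptic
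measures of \cite{cfk}. What is new here is the three sharp exponents.

\paragraph{\textit{Organization.}} Section~\ref{sec:prelim} states the cited
results and defines the bent tests. Section~\ref{sec:reach} proves the positive
results. Section~\ref{sec:walls} gives the construction and completes (A).
Section~\ref{sec:limit} proves (B) and (C), and Section~\ref{sec:discussion}
lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $m\ge2$, $\br x=1+\abs x$ and $B_r=B(0,r)$. A \emph{weight} is a Borel
function $w>0$ on $\R^m$ with $w$ and $1/w$ locally bounded. Put $\mu=w\dd x$,
$V(r)=\mu(B_r)$ and $\E(u)=\int\abs{\nabla u}^2\dd\mu$, and write $u_A$ for the
$\mu$-mean of $u$ on $A$. The weight is \emph{parabolic} if for some,
equivalently every, ball there are compactly supported Lipschitz functions equal
to $1$ on that ball with arbitrarily small energy $\E$.

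For $1\le p\le2$ we call $w$ \emph{D+P$_p$} if there are constants $C$ and
$\lambda\ge1$ such that $\mu(2B)\le C\mu(B)$ and
\begin{equation}\label{eq:P}
\frac1{\mu(B)}\int_B\abs{u-u_B}\dd\mu\ \le\
C\rho\Bigl(\frac1{\mu(B)}\int_{\lambda B}\abs{\nabla u}^p\dd\mu\Bigr)^{1/p}
\end{equation}
for all balls $B$ of radius $\rho$ and all locally Lipschitz $u$. It suffices to
prove \eqref{eq:P} with some constant in place of $u_B$, so the condition passes
to comparable weights. It becomes weaker as $p$ increases. For continuous weights
D+P$_2$ is the class D+P of \cite{roshka}, by \cite[Thm.~5.1, Cor.~9.8]{hk}.

A \emph{growth function} is a nondecreasing $v\colon[1,\infty)\to(0,\infty)$ such
that, for some $0<b_0\le b$,
\begin{equation}\label{eq:growth}
(R/r)^{b_0}\ \lesssim\ v(R)/v(r)\ \lesssim\ (R/r)^{b}\qquad(1\le r\le R).
\end{equation}
The volume function of every doubling weight on $\R^m$ is a growth function. We
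write $\beta(v)=\liminf_{r\to\infty}\log v(r)/\log r$, and $V\asymp v$ always
refers to $r\ge1$.

\begin{theorem}[Brown; Sturm; Keith--Zhong]\label{thm:cited}
Let $F$ be a prior with finite marginal $f^*$.
\begin{enumerate}
\item If $f^*$ is not parabolic, $\delta_F$ is inadmissible. If $f^*$ is
parabolic and has bounded drift, $\delta_F$ is admissible
\textup{\cite[Thms.~4.3.1, 5.1.1]{brown}}.
\item If $f^*$ is D+P, it is parabolic if and only if
$\int_1^\infty r\dd r/V(r)=\infty$
\textup{\cite[Cor.~4.12]{sturm}, \cite[Thm.~2.4]{roshka}}.
\item If $f^*$ is D+P$_p$ with $p>1$, it is D+P$_q$ for some $1\le q<p$
\textup{\cite[Thm.~1.0.1]{kz}}.
\end{enumerate}
\end{theorem}

\subsection{Weights and marginals}
Part (a) of the next lemma is a variant of \cite[Lemma~2.3]{roshka}. Part (b)
shows that a doubling marginal needs no separate hypothesis on its drift.

\begin{lemma}[comparison and drift]\label{lem:marginal}\leavevmode
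\begin{enumerate}
\item If a weight satisfies $w(y)\le Cw(x)$ for $\abs{x-y}\le\frac14$, then the
prior $F=w\dd\theta$ has marginal $f^*\asymp w$.
\item A doubling marginal has bounded drift.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), integrate $C^{-1-4\abs z}\le w(x+z)/w(x)\le C^{1+4\abs z}$ against
$\varphi(z)$. For (b), fix $x$ and let $M$ be the mean of $f^*$ on $B(x,1)$. The
function
\[
H(y)=\log f^*(x+y)+\tfrac12\abs y^2
=\log\int\exp\bigl(y\cdot(\theta-x)\bigr)\varphi(x-\theta)F(\mathrm d\theta)
\]
is convex. So $\exp H(y)$ is at most the mean of $\exp H$ on $B(y,1)$, and
doubling gives $H(y)\le\log M+C$ for $\abs y\le2$, with $C$ independent of $x$.
Some $y_0\in B_1$ has $H(y_0)\ge\log M$, whence
$H(0)\ge2H(y_0)-H(2y_0)\ge\log M-C$. By convexity,
$\abs{\nabla\log f^*(x)}=\abs{\nabla H(0)}\le\max_{\abs y=1}H(y)-H(0)\le2C$.
\end{proof}

\subsection{Paths, flows and exhaustions}
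A \emph{path} is an unbounded, locally rectifiable curve $\gamma$, parameterized
by arc length $s\in[0,\infty)$. It is \emph{cheap} if
\[
\int_0^\infty\frac{\dd s}{\br{\gamma(s)}^{m-1}f^*(\gamma(s))}<\infty .
\]
If the drift is bounded, the integrand at $s$ is at most a constant times its
integral over $[s,s+1]$. Hence
\begin{equation}\label{eq:escape}
\br{\gamma(s)}^{m-1}f^*(\gamma(s))\longrightarrow\infty\qquad
\text{as $s\to\infty$, along every cheap path.}
\end{equation}

For a bi-Lipschitz homeomorphism $\Phi$ of $\R^m$, the weight $f^*\circ\Phi$ is
parabolic exactly when $f^*$ is. So the ray test may be applied to it, and we
call this the ray test \emph{in the coordinates $\Phi$}. Its integral in the
direction $e$ converges if and only if the path traced by $\Phi(re)$, $r\ge1$, is
cheap.

A \emph{unit flow} is a locally square integrable vector field $J$ that is
divergence free outside some ball and has flux $1$ through almost every large
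sphere. Its energy is $\int\abs J^2/f^*\dd x$. A unit flow of finite energy
proves that $f^*$ is not parabolic, by the Cauchy--Schwarz inequality; compare
\cite{ls}. The ray test is the case in which $J$ is a multiple of $x/\abs x^m$ on
a cone outside $B_1$.

An \emph{exhaustion} is a locally Lipschitz function $\psi\ge0$ that tends to
infinity at infinity. Put
\[
\Theta(t)=\int_{\{\psi=t\}}f^*\abs{\nabla\psi}\dd\mathcal H^{m-1}.
\]
The \emph{flux test fires along $\psi$} if $\int_T^\infty\dd t/\Theta(t)=\infty$
for every $T$, and is \emph{silent} otherwise. When it fires, $f^*$ is parabolic;
compare \cite[Thm.~7.6]{grigoryan}. The choice $\psi(x)=\abs x$ is Brown's sphere
test. We say that $\psi$ has \emph{area $O(r^a)$} if, for some constant $C$,
\[
\mathcal H^{m-1}(\{\psi=t\}\cap B_r)\le Cr^a\qquad
\text{for almost every $t$ and all $r\ge1$.}
\]

\section{The reach of the bent tests}\label{sec:reach}

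\begin{theorem}[cheap paths exist]\label{thm:cheap}
Let $m\ge2$ and let the marginal $f^*$ be D+P$_p$. Suppose that $1<p\le2$ and
$\beta(V)\ge p+1$, or that $p=1$ and $\int_1^\infty r\dd r/V(r)<\infty$. Then
$f^*$ has a cheap path.
\end{theorem}

\begin{proof}
If $p>1$ take $q<p$ from Theorem~\ref{thm:cited}(c), and if $p=1$ take $q=1$. In
both cases $f^*$ is D+P$_q$ and
\begin{equation}\label{eq:sum}
\sum_{i\ge0}\bigl(2^{i(q+1)}/V(2^i)\bigr)^{1/q}<\infty .
\end{equation}
Let $g=(\br x^{m-1}f^*)^{-1/q}$. By Lemma~\ref{lem:marginal}(b), $\log g$ is
Lipschitz. We use a standard test function (compare \cite{heinonenkoskela}): let
$u(x)$ be the infimum of $\int g\dd s$ over rectifiable curves from $0$ to $x$.
Then $u$ is locally Lipschitz and $\abs{\nabla u}\le g$ almost everywhere. Since
\[
\int_{B_r}g^q\dd\mu=\int_{B_r}\br x^{1-m}\dd x\lesssim r,
\]
doubling and \eqref{eq:P} give
$\abs{u_{B_{2r}}-u_{B_r}}\lesssim(r^{q+1}/V(r))^{1/q}$ for $r\ge1$. By
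\eqref{eq:sum} the means of $u$ on the balls $B_{2^i}$ are bounded by some $M>0$.
So $\{u\le2M\}$ carries at least half the mass of each of these balls. As
$V(r)\to\infty$, this set is unbounded.

There are therefore curves $\gamma_n$ starting at $0$, parameterized by arc
length, with lengths tending to infinity and $\int_{\gamma_n}g\dd s\le2M+1$. A
subsequence converges locally uniformly to a $1$-Lipschitz map
$\gamma\colon[0,\infty)\to\R^m$ with $\int_0^\infty g(\gamma(t))\dd t\le2M+1$.
Because $\log g$ is Lipschitz,
\[
g(\gamma(t))\lesssim\int_t^{t+1}g(\gamma(t'))\dd t'\longrightarrow0 .
\]
Hence $\gamma$ is unbounded and $g\circ\gamma$ is bounded. Since $q\ge1$, it
follows that $\int_0^\infty g(\gamma(t))^q\dd t<\infty$. Passing to arc length
does not increase this integral, so $\gamma$ is a cheap path.
\end{proof}

In particular the lattice prior of \cite[Thm.~4.1]{roshka}, which has
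$V(r)\asymp r^3$, has a cheap path although it has no cheap ray. The next
statement is a routine discretization. We include it because it identifies the
endpoints in (B) and (C).

\begin{proposition}[what always suffices]\label{prop:endpoint}
Let $f^*$ be a marginal with bounded drift.
\begin{enumerate}
\item If $\delta_F$ is admissible, the flux test fires along an exhaustion of
area $O(r^m)$.
\item If $\delta_F$ is inadmissible, there is a bounded unit flow of finite
energy.
\end{enumerate}
\end{proposition}

\begin{proof}
Give each edge $zz'$ of $\Z^m$ the conductance $c(z,z')=f^*(z)+f^*(z')$, and let
$\mathcal D$ be the energy form of this network. Let $Au(z)$ be the Lebesgue mean
of $u$ on the unit cube centred at $z$. For a function $g$ on $\Z^m$, let $Pg$ be
its piecewise affine extension over the standard triangulation of the lattice
cubes into $m!$ simplices. On each simplex, every partial derivative of $Pg$ is a
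difference of $g$ along a lattice edge. Since $f^*$ varies by a bounded factor
over bounded distances, $\mathcal D(Au)\lesssim\E(u)$ and
$\E(Pg)\lesssim\mathcal D(g)$.

(a) By Theorem~\ref{thm:cited}(a) there are compactly supported Lipschitz
functions $0\le u_n\le1$ with $u_n=1$ on $B_n$ and $\E(u_n)\le4^{-n}$. Then
$u=\sum_n(1-u_n)$ is an exhaustion of finite energy, and so is $\psi=PAu$. For all
but countably many $t$, the set $\{\psi=t\}$ meets each simplex in a subset of a
hyperplane. So $\psi$ has area $O(r^m)$. The coarea formula gives
$\int\Theta\dd t=\E(\psi)<\infty$, and the Cauchy--Schwarz inequality then gives
$\int_T^\infty\dd t/\Theta=\infty$ for every $T$.

(b) The network is transient. Otherwise there would be finitely supported $g$,
equal to $1$ on any given finite set, with $\mathcal D(g)$ arbitrarily small, and
the functions $Pg$ would make $f^*$ parabolic. The unit current $i$ from $0$ to
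infinity satisfies $\sum i^2/c<\infty$. It also satisfies $\abs i\le1$, being a
limit of acyclic unit flows in finite networks \cite[Chs.~2--3]{lp}. On the unit
cube centred at $z$, let $J_l$ be the affine function of $x_l$ with values
$i(z-e_l,z)$ and $i(z,z+e_l)$ on the two faces normal to the basis vector $e_l$.
Normal components agree across faces, so $\divg J$ is the indicator function of
the central cube. Moreover $\abs J\le\sqrt m$ and
$\int\abs J^2/f^*\dd x\lesssim\sum i^2/c$.
\end{proof}

\section{A doubling--Poincar\'e prior with no cheap path}\label{sec:walls}

\subsection{The construction}
A \emph{wall} is a compact set $W\subset\{1\le\abs x\le2\}$ whose complement is
the disjoint union of two open \emph{sides} $\Omega^-\supset B_1$ and
$\Omega^+\supset\{\abs x>2\}$ with the following properties.
\begin{enumerate}[label=\textup{(W\arabic*)},leftmargin=3.2em]
\item There is $\kappa\in(0,1)$ such that for $\xi\in W$, $0<t\le1$ and each
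sign, some point $a^\pm(\xi,t)\in\Omega^\pm$ lies within $t$ of $\xi$ and at
distance at least $\kappa t$ from $W$.
\item For every $L$ there is $L'$ with this property. If $0<t\le1$, and two
points of one side lie within $Lt$ of each other and at distance at least $t/L$
from $W$, then they are joined by a curve of length at most $L't$ that stays at
distance at least $t/L'$ from $W$.
\end{enumerate}
These are the usual corkscrew and Harnack chain conditions. The unit sphere is a
wall.

Fix a wall $W$, an exponent $\tau\ge1$, a growth function $v$, and a probability
measure $\nu$ on $W$ that is doubling: $\nu(B(\xi,2t))\le C\nu(B(\xi,t))$ for all
$\xi\in W$ and $t>0$. For a thickness $0<h\le1$ put
\begin{equation}\label{eq:omega}
\ell(x)=h+\dist(x,W),\qquad N(x,t)=\nu(B(x,2t)),\qquad
\omega_h(x)=\ell(x)^{\tau-m}N(x,\ell(x)).
\end{equation}
For $k\ge0$ let $R_k=16^k$ and $S_k=\{R_k/2\le\abs x<8R_k\}$, and let
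$S_{-1}=B_{1/2}$. These shells partition $\R^m$. Define $w=1$ on $S_{-1}$ and
\begin{equation}\label{eq:w}
w(x)=v(R_k)\,R_k^{-m}\,\omega_{1/R_k}(x/R_k)\qquad(x\in S_k,\ k\ge0).
\end{equation}
Thus shell $k$ contains one copy $R_kW$ of the wall, thickened to unit width.

\begin{proposition}[the wall weight]\label{prop:wall}
The weight \eqref{eq:w} is doubling and has $V\asymp v$. The prior $F=w\dd\theta$
has marginal $f^*\asymp w$, with bounded drift. If $\tau=p=1$, or if
$1<\tau<p\le2$, then $w$ and $f^*$ are D+P$_p$.
\end{proposition}

The proof is in Section~\ref{sec:proof}. Its idea is that $\omega_h\dd x$ is a
$\nu$-average of measures on double cones with vertices on the wall. Each of
these behaves like $(h+\abs t)^{\tau-1}\dd t$ on a line, which satisfies the
$A_p$ condition uniformly in $h$ when $\tau<p$. The condition on $\tau$ does not
involve $\nu$, but the depth of the wall does. Spreading $\nu$ over a set of
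large dimension makes the wall deep everywhere.

\subsection{Snowflake walls}

\begin{lemma}[snowflakes of revolution]\label{lem:snow}
Let $1<d<2$ and $D=m-2+d$. There are a wall $W\subset\R^m$ and a probability
measure $\nu$ on $W$ with $\nu(B(\xi,t))\asymp t^D$ for $\xi\in W$ and $0<t\le1$.
\end{lemma}

\begin{proof}
Start from the boundary of the square $[-1,1]^2$, and repeatedly replace every
edge by the outward Koch arc of four segments, each shorter by the factor
$4^{-1/d}\in(\frac14,\frac12)$. The limit $K$ is a quasicircle \cite{rohde}. It
is symmetric about the coordinate axes. It lies in four isosceles triangles of
height less than $1$ erected on the sides of the square, hence in
$\{1\le\abs x\le2\}$. Its two complementary components are uniform domains
\cite{ms}, which gives (W1) and (W2). Each quarter of $K$ is self-similar with the
open set condition, so $\mathcal H^d(K\cap B(\xi,t))\asymp t^d$ for $\xi\in K$
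and $t\le1$ \cite{hutchinson}. This settles $m=2$.

For $m\ge3$ write $x=(x',x_m)$ and $\Pi(x)=(\abs{x'},x_m)$. Let $W$ and its sides
be the preimages under $\Pi$ of $K$ and its sides. Every two-dimensional plane
through the $x_m$-axis meets $W$ in a copy of $K$. Since $\Pi$ is $1$-Lipschitz, a
point of that plane has the same distance to $W$ as to the copy. This gives (W1).
For (W2), rotate $x$ about the axis into the half-plane of $y$. The new point is
within $\abs{x-y}$ of $y$, the shortest such arc has length at most
$\pi\abs{x-y}$, and the distance to $W$ is constant on it. Then apply (W2) in the
plane.

Let $K^+=\{(s,z)\in K:s\ge0\}$. Let $\nu$ be the normalized image of the measure
$s^{m-2}\dd\mathcal H^d(s,z)\dd e$ on $K^+\times\mathbb S^{m-2}$ under
$(s,z,e)\mapsto(se,z)$. Only points $(s,z)$ within $t$ of $\Pi(\xi)$ contribute to
$\nu(B(\xi,t))$, each through a spherical cap of area $\lesssim t^{m-2}$. This is
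the upper bound. By symmetry, $K^+\cap B(\Pi(\xi),t/2)$ has
$\mathcal H^d$-measure $\gtrsim t^d$. Its part in $\{s<\eta t\}$ is covered by
$O(1/\eta)$ discs of radius $2\eta t$, so that part has measure
$O(\eta^{d-1}t^d)$. As $d>1$, a fixed small $\eta$ leaves measure $\gtrsim t^d$ in
$\{s\ge\eta t\}$. Each point there contributes a cap of area
$\gtrsim\min(s,t)^{m-2}\gtrsim t^{m-2}$. This is the lower bound.
\end{proof}

For this wall let $\Sigma=\bigcup_{k\ge0}R_kW$ and $\sigma(x)=1+\dist(x,\Sigma)$.
On $S_k$ the other copies of $W$ are at distance $\gtrsim R_k$, so
$\sigma\asymp1+\dist(\cdot,R_kW)$ there. Also $N(x,\ell(x))\asymp\ell(x)^D$ for
$\abs x\le8$. Hence the weight \eqref{eq:w} satisfies
\begin{equation}\label{eq:snow}
w(x)\ \asymp\ \frac{v(\br x)}{\br x^m}\Bigl(\frac{\sigma(x)}{\br x}\Bigr)^{\alpha},
\qquad\alpha=\tau+d-2 .
\end{equation}

\begin{theorem}[the snowflake prior]\label{thm:nopath}
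Let $m\ge2$ and $1<p\le2$, and let $v$ be a growth function with $\beta(v)<p+1$.
There is a prior whose marginal is D+P$_p$, has $V\asymp v$, and has no cheap
path. In particular, for each $2<\beta<3$ there is a D+P marginal with
$V(r)\asymp r^\beta$ for which $\delta_F$ is inadmissible and Brown's integral
diverges along every path.
\end{theorem}

\begin{proof}
Choose $\tau\in(1,p)$ and $d\in(1,2)$ so large that $1+\alpha=\tau+d-1>\beta(v)$.
By Proposition~\ref{prop:wall} the marginal is D+P$_p$ with $V\asymp v$ and
bounded drift. By \eqref{eq:snow},
\[
\br x^{m-1}f^*(x)\asymp v(R_k)R_k^{-1-\alpha}\qquad(x\in R_kW).
\]
By the choice of $\alpha$ and \eqref{eq:growth}, the right side tends to $0$ along
a subsequence. Every path meets $R_kW$ for all large $k$, at times tending to
infinity. So no path satisfies \eqref{eq:escape}. For the last statement take
$p=2$ and $v(r)=r^\beta$, and use Theorem~\ref{thm:cited}(a) and~(b).
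\end{proof}

\begin{remark}
For $2<\beta<3$, any $d\in(\beta-1,2)$ and $\tau=\beta+1-d$ already work. Up to
constants, the prior density is then
\[
\frac{(1+\dist(\theta,\Sigma))^{\beta-1}}{(1+\abs\theta)^{m-1}},
\]
and Brown's integrand is of order $1$ on all of $\Sigma$, which contradicts
\eqref{eq:escape}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:wall}: doubling and Poincar\'e}\label{sec:proof}
We first treat one wall, with the measure $\mu_h=\omega_h\dd x$. No constant
below depends on $h$. Let $\xi_x$ be a point of $W$ nearest to $x$. For
$t\ge\ell(x)$ we have $B(\xi_x,t)\subset B(x,2t)\subset B(\xi_x,3t)$. So the
doubling of $\nu$ gives
\begin{equation}\label{eq:N}
N(x,t)\asymp N(y,t')\qquad\text{if }\ t\ge\ell(x),\quad t'\ge\ell(y),\quad
t\asymp t',\quad\abs{x-y}\lesssim t .
\end{equation}
Define the cones $\Gamma(\xi)=\{x:\abs{x-\xi}<2\ell(x)\}$. For Borel $g\ge0$,
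Fubini's theorem gives
\begin{equation}\label{eq:cones}
\int g\dd\mu_h=\int_W\int_{\Gamma(\xi)}g\,\ell^{\tau-m}\dd x\dd\nu(\xi).
\end{equation}

\begin{lemma}[mass]\label{lem:mass}
Let $x\in\R^m$.
\begin{enumerate}
\item $\omega_h\asymp\omega_h(x)$ on $B(x,\ell(x)/2)$.
\item If $\rho\ge\ell(x)$ and $s>0$, then
$\mu_h(B(x,\rho)\cap\{\ell\le s\})\lesssim s^\tau N(x,\rho)$.
\item If $\rho\le1$ and $t=\max(\rho,\ell(x))$, then
$\mu_h(B(x,\rho))\asymp\rho^mt^{\tau-m}N(x,t)$.
\end{enumerate}
In particular $\mu_h(2B)\lesssim\mu_h(B)$ for balls of radius at most $\frac12$.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:N}, since $\ell$ is $1$-Lipschitz.

In (b) we have $\ell\le2\rho$ on the ball, so only $\xi\in B(x,5\rho)$ contribute
to \eqref{eq:cones}. These have $\nu$-measure $\lesssim N(x,\rho)$. The set
$\Gamma(\xi)\cap\{s'/2<\ell\le s'\}$ lies in $B(\xi,2s')$, so it contributes
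$\lesssim s'^{\,\tau}$ to the inner integral. Sum over $s'=2^{-i}s$, $i\ge0$.

For $\rho\le\ell(x)/2$, part (c) follows from (a). Otherwise $t\asymp\rho$, and
the upper bound is (b) with radius $t$ and $s=2t$. For the lower bound,
$B(x,\rho)$ contains a ball of radius $\gtrsim\rho$ on which $\ell\asymp\rho$:
take $B(x,\rho/8)$ if $\ell(x)\ge\rho/4$, and
$B(a^+(\xi_x,\rho/4),\kappa\rho/8)$ if not. On that ball
$\omega_h\asymp t^{\tau-m}N(x,t)$ by \eqref{eq:N}. The last assertion follows from
(c) and \eqref{eq:N}.
\end{proof}

\begin{lemma}[one wall]\label{lem:leak}
If $\tau=p=1$ or $1<\tau<p$, then $\mu_h$ satisfies \eqref{eq:P} on all balls of
radius at most $\frac13$, with $C$ and $\lambda$ independent of $h$.
\end{lemma}

\begin{proof}
Let $B=B(x_0,\rho)$. If $\rho\le\ell(x_0)/2$, use Lemma~\ref{lem:mass}(a) and the
Euclidean Poincar\'e inequality. So assume $\ell(x_0)<2\rho$. Then $\ell<3\rho$ on
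$B$, and $\Gamma(\xi)$ meets $B$ only if $\xi\in\Delta=W\cap B(x_0,7\rho)$. Put
$t_j=3\rho\,2^{-j}$, and let $n\ge0$ be the last index with $t_n\ge h$. With a
large constant $\Lambda$, fixed in Step~2, define
\[
T_j(\xi)=\{y:\abs{y-\xi}<\Lambda t_j,\ \ell(y)>t_j/\Lambda\},\qquad
G_j(\xi)=t_j^{1-m}\int_{T_j(\xi)}\abs{\nabla u}\dd y,\qquad G=\sum_{j=0}^nG_j .
\]
Let $\bar u(z)$ be the Lebesgue mean of $u$ on $B^z=B(z,\ell(z)/4)$.

\emph{Step 1: chains.} Let $0\le j\le n$. Suppose that $\abs{z-\xi}\le Lt_j$, and
that $z$ is joined to $z'$ by a curve of length at most $Lt_j$ on which
$\ell\ge t_j/L$. If $\Lambda$ is large enough in terms of $L$, then
\begin{equation}\label{eq:chain}
\abs{\bar u(z)-\bar u(z')}\lesssim G_j(\xi),\qquad
\int_{B^z}\abs{u-\bar u(z)}\dd x\lesssim t_j^m\,G_j(\xi).
\end{equation}
Indeed, $\ell\asymp t_j$ on the curve because $h\le t_j$. Divide the curve into
boundedly many arcs of length at most $t_j/(8L)$. If $y,y'$ are the ends of one
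arc, then $B^y$ and $B^{y'}$ lie in $B(y,\ell(y)/2)$, which lies in $T_j(\xi)$.
Both bounds follow from the Euclidean $L^1$ Poincar\'e inequality on these balls.

\emph{Step 2: one cone.} Let $c=\bar u(a^+(\xi_{x_0},t_0))$. Fix $\xi\in\Delta$
and write $a_j^\pm=a^\pm(\xi,t_j)$ and
\[
\Gamma_j=B\cap\Gamma(\xi)\cap\{t_j/2<\ell\le t_j\}\qquad(0\le j\le n).
\]
The sets $\Gamma_j$ cover $B\cap\Gamma(\xi)$, since $\ell\ge h>t_n/2$. Step~1
applies to each of the following pairs, with $L$ depending only on the wall, and
this fixes $\Lambda$.
\begin{itemize}[leftmargin=2em,itemsep=1pt]
\item The points $a_0^+$ and $a^+(\xi_{x_0},t_0)$ at scale $t_0$, by (W2).
\item The points $a_j^\pm$ and $a_{j+1}^\pm$ at scale $t_j$, for $j<n$, by (W2).
\item The points $a_n^+$ and $a_n^-$ at scale $t_n$, along the straight segment,
on which $\ell\ge h>t_n/2$.
\item A point $z\in\Gamma_j$ and one of $a_j^\pm$, at scale $t_j$. If
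$\dist(z,W)\ge t_j/4$, use (W2) on the side of $z$. Otherwise $h>t_j/4$, and the
straight segment to $a_j^+$ will do.
\end{itemize}
The first three pairs lead down one side of the wall, across it and up the other
side. Each scale is used a bounded number of times, so
$\abs{\bar u(z)-c}\lesssim G(\xi)$ for every $z\in\Gamma_j$. A maximal
$t_j/8$-separated subset of $\Gamma_j\subset B(\xi,2t_j)$ has boundedly many
points $z$, and their balls $B^z$ cover $\Gamma_j$. The second bound in
\eqref{eq:chain} now gives $\int_{\Gamma_j}\abs{u-c}\dd x\lesssim t_j^mG(\xi)$.
Therefore
\[
\int_{B\cap\Gamma(\xi)}\abs{u-c}\,\ell^{\tau-m}\dd x
\lesssim\sum_{j=0}^nt_j^\tau\,G(\xi)\lesssim\rho^\tau G(\xi).
\]

\emph{Step 3: averaging over the wall.} Let $\lambda=7+3\Lambda$. If
$y\in T_j(\xi)$ with $\xi\in\Delta$, then $y\in\lambda B$ and $\ell(y)\asymp t_j$.
So a given $y$ occurs for boundedly many $j$. For each such $j$, the points $\xi$
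with $y\in T_j(\xi)$ have $\nu$-measure $\lesssim N(y,\ell(y))$, by \eqref{eq:N}.
Hence
\[
\int_\Delta G\dd\nu\lesssim\int_{\lambda B}\abs{\nabla u(y)}\,\ell(y)^{1-m}N(y,\ell(y))\dd y
=\int_{\lambda B}\abs{\nabla u}\,\ell^{1-\tau}\dd\mu_h .
\]
The constant $c$ does not depend on $\xi$, so \eqref{eq:cones} and Step~2 give
\begin{equation}\label{eq:leak}
\int_B\abs{u-c}\dd\mu_h\ \lesssim\
\rho\int_{\lambda B}\abs{\nabla u}\,(\rho/\ell)^{\tau-1}\dd\mu_h .
\end{equation}

\emph{Step 4: conclusion.} For $\tau=p=1$ this is \eqref{eq:P}. Let $1<\tau<p$
and $p'=p/(p-1)$, so that $(\tau-1)p'<\tau$. On $\lambda B$ we have
$\ell\le2\lambda\rho$. By Lemma~\ref{lem:mass}(b), (c) and \eqref{eq:N},
$\mu_h(\lambda B\cap\{\ell\le s\})\lesssim(s/\rho)^\tau\mu_h(B)$. Splitting
$\lambda B$ according to the dyadic size of $\ell$ gives
\[
\int_{\lambda B}(\rho/\ell)^{(\tau-1)p'}\dd\mu_h
\lesssim\mu_h(B)\sum_{i\ge0}2^{i((\tau-1)p'-\tau)}\lesssim\mu_h(B).
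\]
H\"older's inequality in \eqref{eq:leak} now yields \eqref{eq:P}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wall}]
We have $\omega_h(y)\asymp1$ for $\abs y\le\frac34$ and for $4\le\abs y\le12$, and
$v(R_k)\asymp v(R_{k+1})$. So \eqref{eq:w} holds, with $\asymp$ in place of
equality, on the larger shell $S_k^*=\{R_k/4\le\abs x\le12R_k\}$. Also $w\asymp1$
on $B_1$. By Lemma~\ref{lem:mass}(a), $w$ satisfies the hypothesis of
Lemma~\ref{lem:marginal}(a). Thus $f^*\asymp w$, and bounded drift will follow
from doubling. Below, statements about \eqref{eq:P} assume the hypothesis on
$\tau$ and $p$, and $\lambda\ge2$ is the constant of Lemma~\ref{lem:leak}.
Statements about mass hold for every $\tau\ge1$, with $\lambda=2$ if that lemma
does not apply.

\emph{Small balls.} Put $\rho_0=1/(36\lambda)$, and call $B=B(x_0,\rho)$ small if
$\rho\le\rho_0\br{x_0}$. Then $\lambda B\subset S_k^*$ if $x_0\in S_k$ with
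$k\ge0$, and $\lambda B\subset B_1$ if $x_0\in S_{-1}$. After rescaling,
Lemmas~\ref{lem:mass} and~\ref{lem:leak} give doubling and \eqref{eq:P} at $B$. If
moreover $\rho\asymp\br{x_0}$, Lemma~\ref{lem:mass}(c) gives
$\mu(B)\asymp v(\br{x_0})$. Each shell contains such a ball and is covered by
boundedly many, so $\mu(S_k)\asymp v(R_k)$ for $k\ge0$. By \eqref{eq:growth},
$\sum_{k=0}^jv(R_k)\lesssim v(R_j)$. It follows that $V\asymp v$.

\emph{Large balls.} Let $\rho>\rho_0\br{x_0}$, and choose $n\ge0$ with
$2B\subset B_{8R_n}$ and $R_n\asymp\rho$. Moving outward from $x_0$ by $\rho/2$
gives a point $z$ with $\br z\asymp\rho$. So $B$ contains a small ball about $z$
of radius $\asymp\br z$. Hence $\mu(B)\asymp v(R_n)\asymp\mu(2B)$, which proves
doubling.

For $0\le k\le n$ let $A_k=S_{k-1}\cup S_k$. This set is connected because
$m\ge2$. Cover it by boundedly many balls centred in $A_k$, of one radius
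$\asymp R_k$, whose triples are small. Each has mass $\asymp v(R_k)$, and two of
them that meet lie in the triple of either. Chaining \eqref{eq:P} through these
triples gives
\[
\frac1{\mu(A_k)}\int_{A_k}\abs{u-u_{A_k}}\dd\mu\ \lesssim\
E_k:=R_k\,v(R_k)^{-1/p}E,\qquad
E=\Bigl(\int_{B_{12R_n}}\abs{\nabla u}^p\dd\mu\Bigr)^{1/p}.
\]
Since $A_k\cap A_{k+1}=S_k$, we have
$\abs{u_{A_k}-u_{A_{k+1}}}\lesssim E_k+E_{k+1}$. Therefore
\[
\int_B\abs{u-u_{A_n}}\dd\mu\lesssim\sum_{k=0}^nv(R_k)\sum_{j=k}^nE_j
\lesssim\sum_{j=0}^nv(R_j)E_j\lesssim R_n\,v(R_n)^{1-1/p}E .
\]
As $B_{12R_n}$ lies in a fixed dilate of $B$, this is \eqref{eq:P} with a larger
$\lambda$.
\end{proof}

\section{Both tests must be bent to the limit}\label{sec:limit}

\subsection{Spheres with pinholes}
Theorem~\ref{thm:cheap} provides a cheap path when the volume grows fast, but the
ray test needs a whole cone of them. We rule out the cone by concentrating $\nu$
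instead of spreading it. The walls are now round spheres.

\begin{theorem}[the pinhole prior]\label{thm:pinholes}
Let $m\ge2$ and $0<\varepsilon<1$, and let $v$ be a growth function with
$\int_1^\infty r\dd r/v(r)<\infty$. There is a prior whose marginal is D+P$_1$
with $V\asymp v$, so that $\delta_F$ is inadmissible, with the following
properties.
\begin{enumerate}
\item There are sets $H_k$, each a union of at most $CR_k^\varepsilon$ unit
balls, such that every cheap path meets the sphere $\{\abs x=R_k\}$ only in $H_k$
for all large $k$.
\item For every bi-Lipschitz homeomorphism $\Phi$ of $\R^m$,
\[
\int_1^\infty\frac{\dd r}{r^{m-1}f^*(\Phi(re))}=\infty
\qquad\text{for almost every direction $e$.}
\]
\item Every unit flow $J$ of finite energy satisfies
$\esssup_{R_k\le\abs x\le R_k+1}\abs{J(x)}\ge cR_k^{-\varepsilon}$ for all large
$k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The measure.} With $b$ as in \eqref{eq:growth}, put $M=m+b$ and
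$q=\varepsilon/(2M)$. Choose $\zeta\in(0,\frac13)$ with
$(1+2\zeta^q)^{m-1}\le3^{\varepsilon/2}$. Let $\nu_1$ be the probability measure
on $[0,1]$ that divides the mass of each triadic interval among its three thirds
in the proportions $\zeta,\,1-2\zeta,\,\zeta$. Two adjacent triadic intervals of
equal length descend from adjacent thirds of a common ancestor through outer
thirds only. So their masses differ by a factor of at most $1/\zeta$.

Put the measure $\nu_1^{\otimes(m-1)}/(2m)$ on each face of $[0,1]^m$, and call
the triadic $(m-1)$-cubes of side $3^{-n}$ in the faces \emph{$n$-cells}. An
$n$-cell is a face of a triadic $m$-cube $\widehat Q\subset[0,1]^m$, and its mass
is $\zeta^{-n}\nu_1^{\otimes m}(\widehat Q)/(2m)$. Hence $n$-cells within distance
$O(3^{-n})$ of each other have comparable masses, even on different faces. A cell
and its children also have comparable masses. So a ball of radius $\asymp3^{-n}$
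centred in an $n$-cell has mass comparable to that of the cell, and the measure
is doubling.

Transfer the measure and the cells to the unit sphere $W$ by radial projection
from the centre of the cube, which is bi-Lipschitz. Call the resulting measure
$\nu$. It satisfies
\begin{equation}\label{eq:moment}
\sum_{n\text{-cells }Q}\nu(Q)^q\ \le\ 2m(1+2\zeta^q)^{n(m-1)}\ \le\ 2m\,3^{n\varepsilon/2}.
\end{equation}
Take the prior of Proposition~\ref{prop:wall} with $\tau=1$. Its marginal is
D+P$_1$ with $V\asymp v$, and $\delta_F$ is inadmissible by
Theorem~\ref{thm:cited}.

\emph{The pinholes.} Write $R=R_k$, choose $n$ with $3^n\le R<3^{n+1}$, and let
$U_k=\{R\le\abs x\le R+1\}$. If $x\in U_k$ and $Q$ is an $n$-cell containing
$x/\abs x$, then \eqref{eq:omega} and \eqref{eq:w} give
\[
f^*(x)\asymp v(R)R^{-1}\nu(Q)\lesssim R^{b}\nu(Q).
\]
So $f^*(x)>R^{-m}$ forces $\nu(Q)\gtrsim R^{-M}$. By \eqref{eq:moment} there are
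$\lesssim R^{Mq}R^{\varepsilon/2}=R^\varepsilon$ such cells. The part of $U_k$
over one cell has bounded diameter. Hence there is a union $H_k$ of at most
$CR^\varepsilon$ unit balls centred in $U_k$ such that
\begin{equation}\label{eq:holes}
f^*\le R_k^{-m}\qquad\text{on }U_k\setminus H_k .
\end{equation}

Part (a) follows from \eqref{eq:holes} and \eqref{eq:escape}.

For (b) and large $k$, the set $\Phi^{-1}(H_k)$ is covered by
$O(R_k^\varepsilon)$ balls of bounded radius at distance $\asymp R_k$ from the
origin. The directions whose rays meet it have measure
$O(R_k^{\varepsilon+1-m})$, which is summable in $k$. By the Borel--Cantelli
lemma, for almost every $e$ the path $\Phi(re)$ misses $H_k$ for all large $k$. It
crosses every large sphere, so by (a) it is not cheap.

For (c), integrate the flux over the radii in $[R_k,R_k+1]$. For large $k$,
\[
1\le\int_{U_k}\abs J\dd x\le\abs{H_k}\esssup_{U_k}\abs J+
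\Bigl(\int\frac{\abs J^2}{f^*}\dd x\Bigr)^{1/2}
\Bigl(\int_{U_k\setminus H_k}f^*\dd x\Bigr)^{1/2}.
\]
The last integral is $O(1/R_k)$ by \eqref{eq:holes}, and
$\abs{H_k}\lesssim R_k^\varepsilon$.
\end{proof}

\subsection{An admissible estimator that needs large surfaces}
We return to the snowflake walls and deepen them until the weight is parabolic.

\begin{theorem}[the deep snowflake prior]\label{thm:surfaces}
Let $m\ge2$ and $\varepsilon>0$. There is a prior whose marginal is doubling with
$V(r)\asymp r^3$, such that $\delta_F$ is admissible and the flux test is silent
along every exhaustion of area $O(r^{m-\varepsilon})$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. Take the wall of Lemma~\ref{lem:snow} with
$d>2-\varepsilon/2$, so that $D>m-\varepsilon/2$. We use two weights of the form
\eqref{eq:w}: the weight $w$ with $\tau=3$ and $v(r)=r^3$, and the weight $w_1$
with $\tau=1$ and $v(r)=r^2$. By \eqref{eq:snow},
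\[
w\asymp\sigma^{d+1}\br x^{-D},\qquad w_1\asymp\sigma^{d-1}\br x^{1-D}.
\]
The prior is $F=w\dd\theta$, and $\mu$ and $\E$ refer to $f^*\asymp w$.
Proposition~\ref{prop:wall} gives doubling, bounded drift and the volume growth.
Lemma~\ref{lem:mass}(b) with $x=0$ and $\rho=8$ gives, after rescaling,
\begin{equation}\label{eq:layer}
\mu(S_k\cap\{\sigma\le s\})\lesssim s^3\qquad(k\ge0,\ s>0).
\end{equation}

\emph{Step 1: admissibility.} The function $u_k=(1-\dist(\cdot,R_k\Omega^-))_+$ is
$1$-Lipschitz, has compact support and equals $1$ on $B_1$. Its gradient vanishes
outside $S_k\cap\{\sigma\le2\}$, so $\E(u_k)\lesssim1$ by \eqref{eq:layer}. These
sets are disjoint, so the average of $u_1,\dots,u_n$ has energy $O(1/n)$. Thus
$f^*$ is parabolic and $\delta_F$ is admissible.

\emph{Step 2: an $L^1$ inequality.} Let $u$ be Lipschitz with compact support and
$u=1$ on $B_1$. Its $w_1$-means on the balls $B_{2^i}$ start at $1$ and tend to
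$0$. The weight $w_1$ is D+P$_1$ with volume growth $r^2$. Telescoping therefore
gives
\begin{equation}\label{eq:L1}
1\lesssim\sum_{i\ge0}2^{-i}\int_{B_{\lambda2^{i+1}}}\abs{\nabla u}\,w_1\dd x
\lesssim\int\abs{\nabla u}\,g\dd x,\qquad g=\sigma^{d-1}\br x^{-D}.
\end{equation}

\emph{Step 3: small surfaces cannot follow the walls.} Let $\psi$ be an exhaustion
of area $O(r^{m-\varepsilon})$, and let $T>\sup_{B_1}\psi$. Let $u=\chi\circ\psi$,
where $\chi$ is Lipschitz, nonincreasing, equal to $1$ on $[0,T]$ and eventually
$0$. For $r_0\ge1$ put
\[
Z=\{x:\abs x\ge r_0,\ \sigma(x)\le\br x^{\varepsilon/4}\}.
\]
Since $0<d-1<1$, we have $g\le\br x^{\varepsilon/4-D}$ on $Z$. Summing the area
bound over dyadic annuli gives, for almost every $t$,
\[
\int_{\{\psi=t\}\cap Z}g\dd\mathcal H^{m-1}
\lesssim\sum_{i\ge0}(2^ir_0)^{\varepsilon/4-D+m-\varepsilon}\lesssim r_0^{-\varepsilon/4}.
\]
As $\int\abs{\chi'}\dd t=1$, the coarea formula gives
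$\int_Z\abs{\nabla u}\,g\dd x\lesssim r_0^{-\varepsilon/4}$. So we can fix $r_0$,
independently of $\chi$, such that \eqref{eq:L1} still holds with the last
integral restricted to the complement $Z^c$. Since $g^2/f^*\asymp\sigma^{-4}f^*$,
the Cauchy--Schwarz inequality yields
\[
1\lesssim\E(u)\int_{Z^c}\sigma^{-4}\dd\mu .
\]
By \eqref{eq:layer}, $\int_{S_k\cap\{\sigma>s\}}\sigma^{-4}\dd\mu\lesssim1/s$. So
the last integral is $\lesssim V(r_0)+\sum_kR_k^{-\varepsilon/4}<\infty$. Hence
$\E(\chi\circ\psi)\ge c$ with $c>0$ independent of $\chi$.

\emph{Step 4: conclusion.} By the coarea formula, $\Theta$ is finite almost
everywhere. Let $\phi_n=\min(1/\Theta,n)$ on $[T,T+n]$ and $\phi_n=0$ elsewhere,
and take $\chi'=-\phi_n/\int\phi_n\dd t$. Then
\[
c\le\E(\chi\circ\psi)=\int\chi'(t)^2\,\Theta(t)\dd t\le\Bigl(\int\phi_n\dd t\Bigr)^{-1}.
\]
Letting $n\to\infty$ gives $\int_T^\infty\dd t/\Theta(t)\le1/c$, so the flux test
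is silent.
\end{proof}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:priors} collects the three priors. In each row the obstruction
stops at a positive result of Section~\ref{sec:reach}: cubic growth guarantees a
cheap path under D+P, a bounded flow certifies inadmissibility, and surfaces of
area $O(r^m)$ certify admissibility. The first threshold does not depend on the
dimension. With volume growth $r^\beta$, crossing a wall of relative depth
$r^{-\alpha}$ contributes at least a multiple of $r^{1+\alpha-\beta}$ to Brown's
integral, and snowflake walls keep the Poincar\'e inequality for $\alpha$
arbitrarily close to $2$. The endpoint $\beta=3$, where Roshka's example lies, is
decided by the self-improvement theorem of Keith and Zhong.

\begin{table}[ht]
\caption{Three priors on $\R^m$, $m\ge2$. Each has bounded drift and silences
both of Brown's tests.}\label{tab:priors}
\small
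\begin{tabular}{@{}llll@{}}
\toprule
walls & marginal; $V(r)$ & $\delta_F$ & what does not exist\\
\midrule
snowflakes (Thm.~\ref{thm:nopath}) & D+P; $r^\beta$, $2<\beta<3$ & inadmissible & a cheap path\\
spheres (Thm.~\ref{thm:pinholes}) & D+P$_1$; $r^\beta$, $\beta>2$ & inadmissible & a certifying flow $o(\abs x^{-\varepsilon})$\\
snowflakes (Thm.~\ref{thm:surfaces}) & doubling; $r^3$ & admissible & certifying surfaces of area $O(r^{m-\varepsilon})$\\
\bottomrule
\end{tabular}
\end{table}

We leave three questions open. First, quasiconformal maps also carry weighted
Euclidean energies to weighted Euclidean energies, up to constants. We do not
know whether the ray test, taken over all quasiconformal coordinates, is complete
on the D+P class. Second, the priors of Theorems~\ref{thm:pinholes}
and~\ref{thm:surfaces} depend on $\varepsilon$. It would be interesting to know
the best exponents for a given doubling constant. Third,
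Theorem~\ref{thm:surfaces} limits the geometry of a certifying exhaustion. It does
not address the other part of Roshka's question, whether such an exhaustion can
be computed explicitly from the prior.

\begin{thebibliography}{99}

\bibitem{ba} A.~Beurling and L.~Ahlfors, \emph{The boundary correspondence under
quasiconformal mappings}, Acta Math. \textbf{96} (1956), 125--142.

\bibitem{bjorn} J.~Bj\"orn, \emph{Poincar\'e inequalities for powers and products
of admissible weights}, Ann. Acad. Sci. Fenn. Math. \textbf{26} (2001), 175--188.

\bibitem{bbk} J.~Bj\"orn, S.~Buckley and S.~Keith, \emph{Admissible measures in
one dimension}, Proc. Amer. Math. Soc. \textbf{134} (2006), 703--705.

\bibitem{bk} J.~Bj\"orn and A.~Ka{\l}amajska, \emph{Poincar\'e inequalities and
compact embeddings from Sobolev type spaces into weighted $L^q$ spaces on metric
spaces}, arXiv:2011.11547.

\bibitem{brown} L.~D. Brown, \emph{Admissible estimators, recurrent diffusions,
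and insoluble boundary value problems}, Ann. Math. Statist. \textbf{42} (1971),
855--903.

\bibitem{cfk} L.~A. Caffarelli, E.~B. Fabes and C.~E. Kenig, \emph{Completely
singular elliptic-harmonic measures}, Indiana Univ. Math. J. \textbf{30} (1981),
917--924.

\bibitem{dfm} G.~David, J.~Feneuil and S.~Mayboroda, \emph{Elliptic theory in
domains with boundaries of mixed dimension}, arXiv:2003.09037.

\bibitem{ekn} S.~Eriksson-Bique, P.~Koskela and K.~Nguyen, \emph{On limits at
infinity of weighted Sobolev functions}, arXiv:2201.10876.

\bibitem{grigoryan} A.~Grigor'yan, \emph{Analytic and geometric background of
recurrence and non-explosion of the Brownian motion on Riemannian manifolds},
Bull. Amer. Math. Soc. \textbf{36} (1999), 135--249.

\bibitem{hk} P.~Haj{\l}asz and P.~Koskela, \emph{Sobolev met Poincar\'e}, Mem.
Amer. Math. Soc. \textbf{145} (2000), no.~688.

\bibitem{heinonenkoskela} J.~Heinonen and P.~Koskela, \emph{Quasiconformal maps
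in metric spaces with controlled geometry}, Acta Math. \textbf{181} (1998), 1--61.

\bibitem{huangbian} T.~R. Huang and Y.~K. Bian, \emph{Poincar\'e inequalities
under metric doubling deformations of the first Heisenberg group},
arXiv:2612.20023.

\bibitem{hutchinson} J.~E. Hutchinson, \emph{Fractals and self-similarity},
Indiana Univ. Math. J. \textbf{30} (1981), 713--747.

\bibitem{kz} S.~Keith and X.~Zhong, \emph{The Poincar\'e inequality is an open
ended condition}, Ann. of Math. \textbf{167} (2008), 575--599.

\bibitem{lp} R.~Lyons and Y.~Peres, \emph{Probability on trees and networks},
Cambridge University Press, 2016.

\bibitem{ls} T.~Lyons and D.~Sullivan, \emph{Function theory, random paths and
covering spaces}, J. Differential Geom. \textbf{19} (1984), 299--323.

\bibitem{ms} O.~Martio and J.~Sarvas, \emph{Injectivity theorems in plane and
space}, Ann. Acad. Sci. Fenn. Ser. A I Math. \textbf{4} (1979), 383--401.

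\bibitem{rohde} S.~Rohde, \emph{Quasicircles modulo bilipschitz maps}, Rev. Mat.
Iberoamericana \textbf{17} (2001), 643--659.

\bibitem{roshka} O.~Roshka, \emph{Beyond Brown's radial tests: admissibility,
parabolicity, and a doubling--Poincar\'e prior that neither test decides},
arXiv:2610.34309.

\bibitem{semmes} S.~Semmes, \emph{On the nonexistence of bilipschitz
parameterizations and geometric problems about $A_\infty$-weights}, Rev. Mat.
Iberoamericana \textbf{12} (1996), 337--410.

\bibitem{sturm} K.-T. Sturm, \emph{Analysis on local Dirichlet spaces. III. The
parabolic Harnack inequality}, J. Math. Pures Appl. \textbf{75} (1996), 273--297.

\end{thebibliography}

\end{document}
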